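# DYNAMIC MOSCO STABILITY OF PROXIMAL MAPPINGS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a totally convex Legendre function $f$ on a reflexive Banach space $X$, the proximal mapping $(\partial\varphi+\nabla f)^{-1}$ is known to be stable under Mosco perturbations of $\varphi$. We ask whether its iterates remain stable as the step size tends to zero. This is tied to uniqueness for the equation $(\nabla f(u))'+\partial\varphi(u)\ni h$ with integrable $h$. We prove that, unless $X$ has every type $p<2$ and every cotype $q>2$, stability and uniqueness fail for **every** totally convex Legendre function $f$. This covers the infinite dimensional spaces $L^p$, $p\ne2$. Among powers of the norm of a smooth E-space of dimension at least two, only the square of a Hilbert norm is stable. For locally strongly convex $f$ with locally Lipschitz gradient we give a necessary and sufficient condition. We also exhibit a stable $f$ on a space which is not isomorphic to a Hilbert space.

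*2020 Mathematics Subject Classification.* Primary 47J35, 49J45; Secondary 46B07, 34G25, 90C48.

*Key words and phrases.* Bregman distance, doubly nonlinear equation, Legendre function, Mosco convergence, proximal mapping, type and cotype.

## 1. Preliminaries

Throughout, $X$ is a real reflexive Banach space of dimension at least two, and $\|\cdot\|$ denotes the norms of both $X$ and $X^*$. The function $f:X\to(-\infty,+\infty]$ is Legendre in the sense of [5]. We put
$$g=f^*,\qquad \Omega=\operatorname{int}\operatorname{dom}g .$$
Thus $\nabla f$ maps $\operatorname{int}\operatorname{dom}f$ bijectively onto $\Omega$, with inverse $\nabla g$. The Bregman distance is $D^f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.

We always assume that $f$ is *totally convex*: for each $x\in\operatorname{int}\operatorname{dom}f$, the relation $D^f(y_n,x)\to0$ implies $y_n\to x$. Then $\nabla g$ is norm continuous on $\Omega$, because it is locally bounded and
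$$D^f(\nabla g(\eta),\nabla g(\xi))\le\langle\eta-\xi,\nabla g(\eta)-\nabla g(\xi)\rangle .$$

Let $\mathcal F_f$ be the class of lower semicontinuous convex functions $\varphi:X\to(-\infty,+\infty]$ which are bounded below on $\operatorname{dom}f$ and finite somewhere in its interior. For $\varphi\in\mathcal F_f$, the *proximal mapping*
$$\operatorname{Prox}^f_\varphi=(\partial\varphi+\nabla f)^{-1}$$
is single valued on $\Omega$. Functions $\varphi_n$ *converge in the sense of Mosco* to $\varphi$ if $\liminf\varphi_n(x_n)\ge\varphi(x)$ whenever $x_n\rightharpoonup x$, and every $x$ is the strong limit of a sequence with $\varphi_n(x_n)\to\varphi(x)$.

Butnariu and Resmerita [8] proved that Mosco convergence and $\xi_n\to\xi$ imply $\operatorname{Prox}^f_{\varphi_n}(\xi_n)\to\operatorname{Prox}^f_\varphi(\xi)$, under mild conditions which place no further restriction on $X$; see also [9]. Their motivation was the stability analysis of algorithms. Such a theorem controls any fixed number of proximal steps. It does not control an algorithm whose number of steps grows as the step size decreases.

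Given a partition $0=t_0<\dots<t_N=T$, a function $h\in L^1(0,T;X^*)$ and $\eta_0\in\Omega$, consider the iteration
$$x_i=\operatorname{Prox}^f_{(t_i-t_{i-1})\varphi}\Big(\eta_{i-1}+\int_{t_{i-1}}^{t_i}h\Big),\qquad \eta_i=\nabla f(x_i).\tag{1.1}$$
For $h=0$ this is the Bregman proximal point method. It is the implicit discretization of
$$\xi'(t)+\partial\varphi(u(t))\ni h(t),\qquad u=\nabla g(\xi),\qquad \xi(0)=\xi_0 .\tag{1.2}$$
A *solution* of (1.2) is an absolutely continuous curve $\xi:[0,T]\to\Omega$ which starts at $\xi_0$ and satisfies the inclusion almost everywhere.

**Definition 1.1.** An *admissible approximation* of (1.2) is a sequence of well defined iterations (1.1), with data $\varphi_n\in\mathcal F_f$, $h_n$, $\eta_0^n$ and partitions $(t_i^n)$, such that:

- $\varphi_n\to\varphi$ in the sense of Mosco, $h_n\to h$ in $L^1$, $\eta_0^n\to\xi_0$, and the meshes tend to zero;
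- the speeds of the piecewise affine interpolants of $(\eta_i^n)_i$ are equi-integrable.

We call $f$ *dynamically Mosco stable* if $\max_i\|x_i^n-u(t_i^n)\|\to0$ for every problem (1.2) with $\varphi\in\mathcal F_f$, every solution of it, and every admissible approximation.

Equi-integrability is automatic if the $\varphi_n$ are equi-Lipschitz. It is also automatic if $f$ is strongly convex with Lipschitz gradient, $(h_n)$ is bounded in $L^2$, and $\varphi_n(\nabla g(\eta_0^n))-\inf\varphi_n$ is bounded. In that case, summing the subgradient inequalities for $\varphi_n(x_i)-\varphi_n(x_{i-1})$ bounds the speeds in $L^2$.

The question studied here is: *which functions $f$ are dynamically Mosco stable, and which spaces carry one?*

For $f=\frac12\|\cdot\|^2$ on a Hilbert space, stability is the classical nonlinear Trotter–Kato theorem [3, 7]. Existence of solutions of (1.2) under compactness assumptions goes back to [12] and [10]; see [17] for a recent approach through Bregman steps. DiBenedetto and Showalter [10] prove uniqueness results when one of the two operators is linear and self-adjoint, and show by examples that uniqueness can fail for general monotone operators. Well-posedness is also known for smooth data [1] and for quadratic $\varphi$ [6] in finite dimensions. Mirror descent can be exponentially sensitive to its initial point [18], but exponential sensitivity is compatible with Definition 1.1.

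These results leave open the possibility that a well chosen $f$ restores the Hilbert space theory in $L^p$, as it does for a single step. Theorem 2.1 in Section 2 rules this out, and determines the stable functions within two standard classes. Section 3 contains its consequences and an example with $h=0$. Existence of solutions for general data is not addressed.

## 2. Dynamic Mosco stability of the proximal mappings

For $a,b\in\Omega$ put
$$J(a,b)=g(a)+g(b)-2g\big(\tfrac{a+b}2\big),\qquad E(a,b)=\nabla g(a)+\nabla g(b)-2\nabla g\big(\tfrac{a+b}2\big).$$
The function $g$ is *locally uniformly convex* if $J(a,b_n)\to0$ implies $b_n\to a$ for each $a\in\Omega$. Let $r_k=\exp(-2^k)$. We use the following condition of Osgood type, in which a quotient with zero denominator is $+\infty$.

**(O)** Whenever $(a_k,b_k)_{k\ge k_0}$ are pairs in $\Omega$ with $\sum\|a_k-a_{k+1}\|<\infty$, $\lim a_k\in\Omega$, $b_k-a_k\to0$ and $J(a_k,b_k)\ge r_k$, we have
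$$\sum_k 2^k\,\frac{J(a_k,b_k)}{\|E(a_k,b_k)\|}=\infty .$$

**Theorem 2.1.** *Let $f$ be a totally convex Legendre function on a reflexive space $X$ of dimension at least two.*

(i) *If $g$ is locally uniformly convex and* (O) *holds, then $f$ is dynamically Mosco stable.*

(ii) *Suppose that one of the following conditions holds:*

(a) *$f=\frac1p\|\cdot\|^p$ with $1<p<\infty$, and either $p\neq2$ or the norm is not a Hilbert norm;*

(b) *$X$ fails to have type $p$ for some $p<2$, or fails to have cotype $q$ for some $q>2$;*

(c) *$f$ is locally strongly convex, $\nabla f$ is locally Lipschitz, and* (O) *fails.*

*Then there are a Lipschitz convex function $\varphi\ge0$, a function $h\in L^1(0,T;X^*)$ and $\xi_0\in\Omega$ for which* (1.2) *has two distinct solutions. Each is the limit of an admissible approximation with $\varphi_n=\varphi$. In particular, $f$ is not dynamically Mosco stable.*

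The proof is divided into lemmas. The letters $c,C$ denote positive constants whose values may change. The first lemma is a relative energy estimate. Bounds on third derivatives of a convex energy play a similar role for rate-independent systems in [13].

**Lemma 2.2.** *Assertion* (i) *holds.*

*Proof.* Let $\xi$ solve (1.2). Put $p=h-\xi'$ and $\Gamma=\xi([0,T])$. Choose $r>0$ so that $\nabla g$ is defined and bounded within distance $2r$ of $\Gamma$. Compactness of $\Gamma$ and local uniform convexity give
$$a_n\in\Gamma,\quad\|b_n-a_n\|\le r,\quad J(a_n,b_n)\to0\quad\Longrightarrow\quad b_n-a_n\to0.\tag{2.1}$$

Consider the $n$-th member of an admissible approximation. Let $\eta$ be its interpolant, and let $\bar h$ be the step function formed by the means of $h_n$ over the partition intervals. Then $\bar h\to h$ in $L^1$, and $q:=\bar h-\eta'$ belongs to $\partial\varphi_n(x_i)$ on $(t_{i-1},t_i)$.

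Define a path $s\mapsto(a(s),b(s))$ as follows. In step $i$, first $b$ moves linearly from $\eta_{i-1}$ to $\eta_i$ while $a=\xi(t_{i-1})$. Then $a$ runs through $\xi|_{[t_{i-1},t_i]}$ while $b=\eta_i$. Stop the path if $\|a-b\|$ reaches $r$. The lengths of these paths are bounded in $n$, and
$$\frac{d}{ds}J(a,b)=\tfrac12\langle a'+b',E(a,b)\rangle+\tfrac12\langle b'-a',\nabla g(b)-\nabla g(a)\rangle .\tag{2.2}$$
By monotonicity of $\nabla g$, the integral of the last term over a complete step is at most
$$\frac12\int_{t_{i-1}}^{t_i}\Big(\langle\bar h-h,x_i-u\rangle-\langle q-p,x_i-u\rangle+\langle\eta',u-u(t_{i-1})\rangle\Big)dt .$$
The first and third terms have total absolute integral $o(1)$ as $n\to\infty$.

For the second term we use Attouch's theorem [3, Theorem 3.66]: in a reflexive space, Mosco convergence implies that every point of the graph of $\partial\varphi$ is a strong limit of points of the graphs of $\partial\varphi_n$. Thus the distance $d_n(t)$ from $(u(t),p(t))$ to the graph of $\partial\varphi_n$ tends to zero almost everywhere. Monotonicity of $\partial\varphi_n$ and boundedness of $x_i-u$ give
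$$-\langle q-p,x_i-u\rangle\le C\min(1,d_n)\,(1+\|q-p\|).$$
The integral of the right side tends to zero by equi-integrability. An incomplete step also contributes $o(1)$. Hence there are $\varepsilon_n\to0$ such that, for $s'<s$,
$$J(s)\le J(s')+\varepsilon_n+\frac12\int_{s'}^s\|E\|\,(\|a'\|+\|b'\|).\tag{2.3}$$

If $\sup_sJ(s)\to0$, then (2.1) and the continuity of $\nabla g$ prove the lemma. Otherwise, along a subsequence, $\sup_sJ(s)\ge r_{k_0}$ for some $k_0\ge1$, while $J(0)\to0$.

For $k>k_0$ and large $n$, take the parameter interval which ends when $J$ first equals $r_{k-1}$ and begins at the last earlier moment when $J=r_k$. These intervals do not overlap, and larger $k$ come earlier. Let $\ell_k^n$ be the integral of $\|a'\|+\|b'\|$ over this interval, and let $K$ be the maximum of $\|E\|/J$ on it. Once $\varepsilon_n\le r_k$, (2.3) and Gronwall's inequality give
$$r_{k-1}\le2r_k\exp(K\ell_k^n/2),$$
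so that $K\ge2^{k-1}/\ell_k^n$. Where this maximum is attained, write $a=\xi(\tau_k^n)$.

By a diagonal argument, assume that $\tau_k^n\to\tau_k$ and $\ell_k^n\to\ell_k$ for each $k$. Then $(\tau_k)$ is nonincreasing and $\sum\ell_k<\infty$. For each $k$ choose $n$ so large that $\|\xi(\tau_k^n)-\xi(\tau_k)\|\le2^{-k}$ and $\ell^n_k\le\ell_k+2^{-k}$. The corresponding pairs $(a_k,b_k)$ satisfy the hypotheses of (O), by (2.1) and the finite length of $\xi$. But $\sum2^kJ/\|E\|\le2\sum(\ell_k+2^{-k})<\infty$, a contradiction. □

We turn to (ii). While one solution rests, a crease of $\varphi$ can steer a second one almost along a level curve of the Bregman distance. The forcing term can then carry both solutions to a place where the level curves have another shape. Alternating these operations increases their separation.

Let $\varphi$ be Lipschitz and convex. A *move at $m$ from $v$ to $w$, of duration $\tau>0$,* means that $m$ and $m+[v,w]$ lie in $\Omega$ and that, for some $p\in\partial\varphi(\nabla g(m))$,
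$$\nabla\varphi=p+\frac{v-w}{\tau}\quad\text{on a neighborhood of }\nabla g(m+[v,w]).\tag{2.4}$$

**Lemma 2.3.** *Let $\varphi\ge0$ be convex and Lipschitz, with $\partial\varphi(X)$ relatively compact. Suppose that there are moves at $m_j$ from $v_j$ to $w_j$, of duration $\tau_j$ $(j\ge1)$, such that*
$$v_j=\pm w_{j+1}\ne0,\qquad\sum_j\big(\tau_j+\|v_j\|+\|m_j-m_{j+1}\|\big)<\infty,\qquad\lim_jm_j\in\Omega .$$
*Then the conclusions of Theorem* 2.1(ii) *hold.*

*Proof.* Discarding finitely many moves, we may assume that all points below lie in a small ball in $\Omega$. Choose signs $\varsigma_j$ with $\varsigma_jv_j=\varsigma_{j+1}w_{j+1}$. Divide $(0,T]$ into consecutive intervals in the order
$$\dots,\ I_3,\ I_2',\ I_2,\ I_1',\ I_1,$$
where $|I_j|=\tau_j$ and $|I_j'|=\sigma_j\le2^{-j}$ will be chosen small. On $I_j$ put $m(t)=m_j$ and $\theta(t)=(1-\varsigma_j)/2$. Interpolate both functions linearly on $I_j'$.

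Let $K$ be a compact convex set containing $\partial\varphi(X)$. Let $Z$ be the set of measurable pairs $(p_1,p_2):\bigcup I_j'\to K\times K$, which is convex and weakly compact in $L^2$. For such a pair define $\zeta(0)=0$,
$$\zeta'=p_1-p_2\ \text{ on }I_j',\qquad\zeta'=\varsigma_j(w_j-v_j)/\tau_j\ \text{ on }I_j,$$
and put $\xi_1=m-\theta\zeta$, $\xi_2=\xi_1+\zeta$. These curves are absolutely continuous, with common initial value $\lim m_j$.

On $I_j$, the vector $\varsigma_j\zeta$ differs from the linear parametrization of $[v_j,w_j]$ by at most $(\operatorname{diam}K)\sum_{i\ge j}\sigma_i$. Choose the $\sigma_i$ so small that, for every $j$, this error is less than $\|w_j\|$ and stays within the neighborhood allowed by (2.4).

Assign to $(p_1,p_2)$ the set of pairs $(q_1,q_2)\in Z$ with $q_i\in\partial\varphi(\nabla g(\xi_i))$ almost everywhere. This set is convex, and is nonempty by measurable selection. Since $K$ is compact, weak convergence in $Z$ implies uniform convergence of the curves $\xi_i$. Passing to the limit in the subgradient inequality shows that the assignment has closed graph. By the Kakutani–Fan–Glicksberg theorem [11] it has a fixed point.

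On $I_j$ one curve rests at $m_j$ and the other is $m_j+\varsigma_j\zeta$. Extend the fixed point $(p_1,p_2)$ to $I_j$ by the two subgradients in the definition of the move. Then $\xi_2'-\xi_1'=p_1-p_2$ almost everywhere. Both curves therefore solve (1.2) with $h=\xi_1'+p_1\in L^1$, and they differ at the end of every $I_j$.

Finally, consider either solution $\xi$, with its bounded selection $p=h-\xi'$. We may take $T$ such that $p(T)\in\partial\varphi(u(T))$. Averaging over translates of uniform grids gives partitions with mesh tending to zero such that $p(t_i)\in\partial\varphi(u(t_i))$ and the step functions with values $p(t_i)$ converge to $p$ in $L^1$. On $(t_{i-1},t_i)$ put
$$h_n=\frac{\xi(t_i)-\xi(t_{i-1})}{t_i-t_{i-1}}+p(t_i).$$
Then $h_n\to h$ in $L^1$. For large $n$, (1.1) gives exactly $x_i=u(t_i)$, and this approximation is admissible. □

For an inner product $Q$ we write $Q(z)=Q(z,z)$.

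**Lemma 2.4.** *Let $Q$ be an inner product on a plane, let $0<\theta\le1$, and let $0<Q(w)\le e^{-\theta}Q(v)$. There are $N\le41/\theta$ and vectors $z_0=v,\dots,z_N=w$ such that*
$$Q(w)\le Q(z_j)\le Q(v),\qquad Q(z_{j-1}-z_j,z_j)\ge\frac{\theta^2}{164}\,Q(z_j).$$

*Proof.* Take $N=\lceil40/\theta\rceil$. In polar coordinates for $Q$, interpolate the angle and the logarithm of the radius linearly, with total angle at most $\pi$. Then
$$\frac{Q(z_{j-1},z_j)}{Q(z_j)}\ge e^{\theta/2N}\cos\frac\pi N\ge\exp\Big(\frac{\theta}{2N}-\frac{\pi^2}{N^2}\Big)\ge1+\frac{\theta}{4N}.\qquad\square$$

The next lemma constructs a self-similar cycle of moves in the plane.

**Lemma 2.5.** *Let $\gamma:\mathbb R^2\to\mathbb R$ be differentiable, strictly convex and positively homogeneous of degree $s>1$. Suppose that it is not a quadratic form. Then there are $\lambda>1$, positive numbers $c_0,\varepsilon_0$, vectors $m_j,p_j$ $(1\le j\le N)$, nonzero vectors $z_0,\dots,z_N$ with $z_N=\lambda z_0$, and convex functions $\psi_l\ge0$ $(l\ge0)$ with the following properties.*

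*The value $\psi_l(0)$ and the Lipschitz constant of $\psi_l$ are at most $C\lambda^{-l/2}$. For $i\ge l$,*
$$\nabla\psi_l\big(\lambda^{-i(s-1)}y\big)=\lambda^{-i/2}\begin{cases}p_j,&|y-\nabla\gamma(m_j)|<2\varepsilon_0,\\ p_j+c_0(z_{j-1}-z_j),&\operatorname{dist}\big(y,\nabla\gamma(m_j+[z_{j-1},z_j])\big)<2\varepsilon_0 .\end{cases}\tag{2.5}$$

*Proof.* Let $G$ be the convolution of $\gamma$ with a smooth, compactly supported probability density. Its Hessians are positive definite.

They are not all proportional. Otherwise, in suitable coordinates, $G_{12}=0$ and $G_{11}=G_{22}$, which forces all third derivatives to vanish. Then $\gamma(y)=\lim_{r\to\infty}r^{-s}G(ry)$ would be quadratic.

Thus there are Hessians $Q,\tilde Q$ of $G$, vectors $v,w$, and $\lambda>1$ with $Q(w)<Q(v)$ and $\tilde Q(\lambda v)<\tilde Q(w)$. Two applications of Lemma 2.4 give $w_0=v,\dots,w_N=\lambda v$ such that, with $n_j=w_{j-1}-w_j$, either $Q(n_j,w_j)>0$ or $\tilde Q(n_j,w_j)>0$.

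The distribution $\nu_j=\partial_{n_j}\partial_{w_j}\gamma$ is a signed measure with nonzero positive part. It has no atoms, being a first derivative of a locally bounded function on the plane. The support of $\nu_j^+$ is therefore uncountable. Choose nonzero $m_j^*\in\operatorname{supp}\nu_j^+$ lying in different orbits under multiplication by powers of $\lambda$. Put $y_j=\nabla\gamma(m_j^*)$. The points $\lambda^{-i(s-1)}y_j$, $i\in\mathbb Z$, are then distinct and nonzero.

Let $\ell_j$ be the tangent affine function at $y_j$ of $\Phi(y)=|y|^{(s-1/2)/(s-1)}$. For $c>0$ and numbers $|\beta_j|\le|n_j|(|y_j|+1)$, put
$$P_{0j}(y)=\ell_j(y)+c\,(n_j\cdot y-\beta_j)_+,\qquad P_{ij}(y)=\lambda^{-i(s-1/2)}P_{0j}\big(\lambda^{i(s-1)}y\big).$$
If $c$ were zero, $P_{ik}$ would be tangent to $\Phi$ at $\lambda^{-i(s-1)}y_k$. For $(i,k)\ne(0,j)$ it would lie below $\ell_j$ at $y_j$ by at least a fixed multiple of $1+\lambda^{-i(s-1/2)}$. This follows from strict convexity and the behavior as $i\to\pm\infty$.

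The slopes of $P_{ik}$ are $O(\lambda^{-i/2})$. Hence we can fix $c>0$ and open discs $W_j$ about $y_j$, of radius less than one, such that
$$P_{ik}<\ell_j\ \text{ on }W_j\qquad\text{for }(i,k)\ne(0,j),\tag{2.6}$$
whatever the permitted choice of the $\beta_k$.

Since $m_j^*\in\operatorname{supp}\nu_j^+$, there is a test function $\chi_j\ge0$ supported in $(\nabla\gamma)^{-1}(W_j)$ with $\int\chi_j\,d\nu_j>0$. For small $\varepsilon>0$ it follows that
$$\int\chi_j(m)\,n_j\cdot\big(\nabla\gamma(m+\varepsilon w_j)-\nabla\gamma(m)\big)\,dm>0 .$$
Put $z_j=\varepsilon w_j$, and choose $m_j$ where the integrand is positive. For small $\varepsilon$ we also have $\nabla\gamma(m_j+[z_{j-1},z_j])\subset W_j$.

Choose $\beta_j$ strictly between $n_j\cdot\nabla\gamma(m_j)$ and $n_j\cdot\nabla\gamma(m_j+z_j)$. By monotonicity, $n_j\cdot\nabla\gamma>\beta_j$ on all of $m_j+[z_{j-1},z_j]$.

Now put $\psi_l=\sup_{i\ge l,\,j}P_{ij}$. It is nonnegative because $P_{ij}\to0$ as $i\to\infty$, and it has the stated bounds. By (2.6) and scaling, (2.5) holds with $p_j=\nabla\Phi(y_j)$, $c_0=c/\varepsilon$ and small $\varepsilon_0$. □

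**Lemma 2.6.** *Assertion* (ii) *holds under condition* (a).

*Proof.* Here $g=\frac1s\|\cdot\|^s$, where $1/p+1/s=1$. By the Jordan–von Neumann theorem there is a linear injection $S:\mathbb R^2\to X^*$ such that $\gamma=g\circ S$ is not quadratic. Let $\pi:X\to\mathbb R^2$ be its adjoint, so that $\nabla\gamma=\pi\circ\nabla g\circ S$.

Put $\varphi=\psi_0\circ\pi$. By (2.5), there is a move at $\lambda^{-i}Sm_j$ from $\lambda^{-i}Sz_{j-1}$ to $\lambda^{-i}Sz_j$, of duration $\lambda^{-i/2}/c_0$. Since $z_N=\lambda z_0$, these moves, listed backwards in time, satisfy Lemma 2.3. □

For (b), we find approximate copies of one homogeneous model inside an arbitrary $g$ and connect them.

**Lemma 2.7.** *Assertion* (ii) *holds under condition* (b).

*Proof.* **Step 1: a radial model.** For some $s\in(1,\infty)\setminus\{2\}$, the space $X^*$ contains the spaces $\ell_s^n$ almost isometrically. Indeed, by Pisier's duality theorem for spaces of nontrivial type, (b) also holds for $X^*$. The Maurey–Pisier theorem then gives such an $s\in[1,\infty]\setminus\{2\}$. If $s=1$ or $s=\infty$, it can be replaced by $3/2$. See [14] for these results.

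Since $X$ is reflexive, $f$ is Fréchet differentiable at some point. Translating both variables in (1.2), we may assume that this point is $0$ and that $g(0)=0$, $\nabla g(0)=0$. By [2], Fréchet differentiability of $f$ at $0$ gives
$$\inf_{\|\xi\|\ge t}g(\xi)>0\qquad(t>0).$$
Choose $0<R\le1$ such that $\nabla g$ is defined and has norm at most one on the ball of radius $2R$.

We use the Second Stabilization Principle of Odell, Rosenthal and Schlumprecht [15]. In the case needed here it says: given $C,\varepsilon,k$, if $n$ is large enough, then every $C$-Lipschitz function on $\ell_s^n$ has oscillation less than $\varepsilon$ on the unit sphere of the span of some block basis of length $k$. Such a span is isometric to $\ell_s^k$.

Apply this successively to $y\mapsto g(tTy)$, where $T$ embeds $\ell_s^n$ in $X^*$ and $t$ runs through a finite net in $[0,R]$. Then pass to a subsequence by the Arzelà–Ascoli theorem. We obtain a convex, $2$-Lipschitz function $F$ on $[0,R]$, with $F(0)=0$ and $F(t)>0$ for $t>0$, and embeddings $T$ of arbitrarily large dimension and arbitrarily small error $\varepsilon$ such that
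$$\|y\|_s\le\|Ty\|\le2\|y\|_s,\qquad|g(Ty)-F(\|y\|_s)|\le\varepsilon\quad(\|y\|_s\le R).\tag{2.7}$$
By passing to three further blocks, we may take $T$ defined on $\ell_s^3$, with range annihilating any prescribed vector of $X$.

We shall choose such maps $T_k(\rho,y)=\rho e_k+S_ky$, where $y\in\mathbb R^2$, with errors $\varepsilon_k$. Let $\pi_k$ be the adjoint of $S_k$. Apply Lemma 2.5 to $\gamma(y)=\|y\|_s^s/s$, and put $d_k=S_kz_0/\|z_0\|_s$.

**Step 2: amplification within one copy.** Let $0<\rho_k\le R/2$, and put $\kappa_k=F'_+(\rho_k)\rho_k^{1-s}>0$. As $r\to0$,
$$\frac{F\big((\rho_k^s+r^s\|y\|_s^s)^{1/s}\big)-F(\rho_k)}{\kappa_kr^s}\longrightarrow\gamma(y)$$
locally uniformly. Locally uniform convergence of differentiable convex functions to $\gamma$ implies locally uniform convergence of their gradients.

Consequently, if $l_k$ is large, $L_k\ge l_k$ is arbitrary, and $\varepsilon_k$ is then small enough, we have
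$$\big|\kappa_k^{-1}\lambda^{i(s-1)}\pi_k\nabla g(\rho_ke_k+\lambda^{-i}S_ky)-\nabla\gamma(y)\big|\le\varepsilon_0\qquad(l_k\le i\le L_k)\tag{2.8}$$
for $y$ in a fixed disc containing all $m_j$ and $m_j+[z_{j-1},z_j]$. Define
$$A_k(x)=\langle\rho_ke_k,x\rangle-\tfrac14F(\rho_k)+\kappa_k\psi_{l_k}(\pi_kx/\kappa_k).$$
By (2.5) and (2.8), $A_k$ admits moves at $\rho_ke_k+\lambda^{-i}S_km_j$ from $\lambda^{-i}S_kz_{j-1}$ to $\lambda^{-i}S_kz_j$, of duration $\lambda^{-i/2}/c_0$. Taken in the order $i=L_k,\dots,l_k$, they carry $(t_k/4)d_k$ to $\delta_kd_k$, where
$$t_k=4\lambda^{-L_k}\|z_0\|_s,\qquad\delta_k=\lambda^{1-l_k}\|z_0\|_s .$$

For large $l_k$, the function $A_k$ is $3\sqrt{\rho_k}$-Lipschitz and is negative for $\|x\|\le F(\rho_k)/(16\rho_k)$. Each point $\xi=\rho_ke_k+\lambda^{-i}S_ky$ used in these moves has norm at most $3\rho_k$. By convexity and (2.7), for large $l_k$ and small $\varepsilon_k$ it also satisfies
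$$\langle\rho_ke_k,\nabla g(\xi)\rangle\ge g(\xi)-g(\xi-\rho_ke_k)\ge\tfrac34F(\rho_k).$$
Hence $A_k(\nabla g(\xi))\ge F(\rho_k)/2$.

**Step 3: passage between copies.** Write $d=d_k$, $d'=d_{k+1}$, $\delta=\delta_{k+1}\le R$ and $t=t_k$. Take $L_k$ so large that $13t\le F(\delta/2)$, and put $\beta=F(t/4)/4\le t/8$. Require
$$\varepsilon_k\le\beta,\qquad\varepsilon_{k+1}\le t,\qquad\langle d',\nabla g(-td/4)\rangle=0 .\tag{2.9}$$
Set
$$w=\frac{\delta d'+td}2,\qquad n_1=\delta d'-w,\qquad n_2=-w+\frac{td}4,$$
$$B_k(x)=\delta^{-1/2}\max\big\{\langle n_1,x\rangle-3t,\ \langle n_2,x\rangle-2\beta\big\}.$$
This function is $2\sqrt\delta$-Lipschitz and is negative for $\|x\|\le\beta/(2\delta)$.

Let $\zeta\in[\delta d',w]$ and $x=\nabla g(\zeta)$. Write $\zeta=\theta\delta d'+(1-\theta)td$ with $\frac12\le\theta\le1$. Since $\langle\zeta,x\rangle\ge g(\zeta)$,
$$\langle\theta\delta d',x\rangle\ge g(\zeta)-t\ge F(\delta/2)-\varepsilon_{k+1}-2t\ge10t .$$
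Thus $\langle n_1,x\rangle\ge4t$ and $\langle n_2,x\rangle<0$.

Next let $\zeta\in[-w,-td/4]$ and $x=\nabla g(\zeta)$. Monotonicity in the direction $n_2$ and (2.9) give
$$\langle n_2,x\rangle\ge\langle n_2,\nabla g(-td/4)\rangle\ge g(-td/4)\ge3\beta .$$
Since $n_1+n_2=-3td/4$, we also have $\langle n_1,x\rangle\le3t/2$.

It follows that $\max(0,B_k)$ admits two moves at $0$, each of duration $\sqrt\delta$ and with $p=0$ in (2.4). The first goes from $\delta d'$ to $w$, and the second from $-w$ to $-td/4$. Both segments lie in the ball of radius $2\delta$, and $B_k\ge\beta$ on their images under $\nabla g$.

**Step 4: assembling the copies.** List the functions and their scales as
$$(M_\nu)=(A_1,A_2,B_1,A_3,B_2,\dots),\qquad(R_\nu)=(\rho_1,\rho_2,\delta_2,\rho_3,\delta_3,\dots).$$
We have found positive numbers $\alpha_\nu,\beta_\nu$ with these properties:

- $M_\nu$ is $3\sqrt{R_\nu}$-Lipschitz and is negative for $\|x\|\le\alpha_\nu$;
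- the points used in its moves have norm at most $3R_\nu$;
- $M_\nu\ge\beta_\nu$ at their images under $\nabla g$, except at the resting point $0$ in Step 3.

Choose the numerical parameters in the order
$$\rho_1,\ l_1,\ \rho_2,\ l_2,\ L_1,\ \rho_3,\ l_3,\ L_2,\ \dots$$
The numbers $\alpha_\nu,\beta_\nu$ do not depend on the embeddings, and they are known before $R_{\nu+1}$ is chosen. Since $\nabla g$ is continuous at $0$, we can arrange that
$$R_{\nu+1}\le R_\nu/4,\qquad6\sqrt{R_{\nu+1}}\le\min_{\mu\le\nu}\beta_\mu,\qquad\sup_{\|\xi\|\le3R_{\nu+1}}\|\nabla g(\xi)\|\le\min_{\mu\le\nu}\alpha_\mu .$$
Only after all these numbers are fixed do we choose $T_1,T_2,\dots$, successively, with the required errors and with (2.9).

Put $\varphi=\max(0,\sup_\nu M_\nu)$. Then $\varphi(0)=0$, so $0\in\partial\varphi(0)$. At the other points used by $M_\nu$, all earlier functions are negative and all later ones are at most $\beta_\nu/2$. Therefore $\varphi=M_\nu$ near those points, and every move above is a move for $\varphi$.

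The subgradients of $M_\nu$ lie in finite dimensional balls whose radii tend to zero, so $\partial\varphi(X)$ is relatively compact. In forward time, perform the moves of $A_{k+1}$, then those of $B_k$, then those of $A_k$. The sums in Lemma 2.3 are bounded by $C\sum\sqrt{R_\nu}$, and the resting points tend to $0$ backwards in time. That lemma completes the proof. □

**Lemma 2.8.** *Assertion* (ii) *holds under condition* (c).

*Proof.* Let $(a_k,b_k)$ violate (O). By translation assume that $a_k\to0$ and $g(0)=0$. Near $0$, the function $g$ is strongly convex and $\nabla g$ is Lipschitz. We consider only large $k$, and all constants are independent of $k$. Put
$$\kappa_k=\min\Big(4^k,\frac{\|E(a_k,b_k)\|}{J(a_k,b_k)}\Big),\qquad\ell=r_k^2 .$$
Then $\sum2^k/\kappa_k<\infty$ and $\|b_k-a_k\|\le C/\kappa_k$. Give each plane used below a Euclidean norm $|\cdot|$ within a factor $\sqrt2$ of $\|\cdot\|$. Let $\mu_\varepsilon$ be a standard radial mollifier of radius $\varepsilon$ on that plane.

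**Step 1: a change of shape.** Choose a unit vector $w\in X^*$ norming $E(a_k,b_k)$, and a plane $P_k$ containing $w$ and $v=(b_k-a_k)/2$. On $a_k+P_k$ put
$$H=D^2(g*\mu_{\ell^3}),\qquad G=g*\mu_{\ell^3}*\mu_\ell .$$
Locally, $c|\cdot|^2\le H(y)\le C|\cdot|^2$. Replacing $g$ by $G$ changes $\langle w,E(a_k,b_k)\rangle$ by $O(\ell)$, while $J(a_k,b_k)\ge r_k$. Hence
$$\int_{-1}^1(1-|t|)\,D^3G(a_k+v+tv)[v,v,w]\,dt\ge\tfrac12\kappa_kJ(a_k,b_k)\ge c\kappa_k|v|^2 .$$
So $\|D^3G(y_0)\|\ge c\kappa_k$ at some $y_0\in[a_k,b_k]$.

Let $Q=H(y_0)$. Let $\sigma$ be the maximum norm of the $Q$-trace-free part of $H(y)$ over $|y-y_0|\le\ell$. In $Q$-orthonormal coordinates, the first derivatives of $G_{12}$ and $G_{11}-G_{22}$ at $y_0$ are $O(\sigma/\ell)$. These determine all four third derivatives of $G$, so $\sigma\ge c\kappa_k\ell$.

Thus there are $|y_1-y_0|\le\ell$ and $Q$-unit vectors $d_k,d_k'$ such that $\tilde Q=H(y_1)$ satisfies
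$$\tilde Q(d_k')\ge e^{5\theta}\tilde Q(d_k),\qquad\theta=c\kappa_k\ell .$$
Lemma 2.4, applied with $Q$, leads from $d_k$ to $e^{-\theta}d_k'$. Applied with $\tilde Q$, it leads from there to $e^\theta d_k$. Call this polygon a cycle. It has at most $C/\theta$ edges.

**Step 2: the stages.** Stage $k$ starts at $t_{k+1}d_{k+1}$ and ends at $t_kd_k$, where $r_k^{25}\le t_k\le3r_k^{25}$.

It first passes to $c_1r_{k+1}^{25}d_k$, for a small fixed $c_1>0$. For this use Lemma 2.4 with parameter $1$, in a plane containing $d_k$ and $d_{k+1}$, and with the Hessian at $a_k$ of the corresponding $g*\mu_{\ell^3}$. The stage then repeats scaled cycles until the coefficient of $d_k$ first reaches $r_k^{25}$. This takes at most $C2^k/\theta$ cycles, so the stage has at most $r_k^{-5}$ edges.

Each edge, from $z'$ to $z$, is associated with a Hessian at a center $y\in\{a_k,y_0,y_1\}$. Call the disc of radius $\ell^3$ about $y$, in the relevant affine plane, a *working disc*. Lemma 2.4 gives
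$$\int\langle z'-z,\nabla g(m+z)-\nabla g(m)\rangle\,\mu_{\ell^3}(m-y)\,dm\ge c\theta^2|z|^2-C\ell^{-3}|z|^3\ge c\theta^2|z|^2 .$$
The bracket is at most $C|z|^2$. Therefore the points $m$ of the working disc satisfying
$$\langle z'-z,\nabla g(m+z)-\nabla g(m)\rangle>0\tag{2.10}$$
form a set of area at least $c\theta^2\ell^6\ge cr_k^{16}$.

For each edge of stage $k$, choose such a point at distance at least $r_k^{17}$ from the other points chosen in that stage and from all working discs of stages with larger index. To see that this is possible, we estimate the excluded area:

- The other points of stage $k$ exclude $O(r_k^{29})$.
- The three discs of stage $k+1$ exclude $O(r_k^{24})$.
- The remaining discs have radii less than $r_k^{17}$, and their centers lie on a fixed curve of finite length. They exclude $O(r_k^{17})$.

**Step 3: the function $\varphi$.** Enumerate the edges backwards in time as $(v_j,w_j)$, with chosen points $m_j$ and stages $k(j)$. Put $\tau_j=\|v_j-w_j\|/r_{k(j)}^{18}$ and
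$$\varphi_j(x)=\langle m_j,x\rangle-g(m_j)+\tau_j^{-1}\langle v_j-w_j,\,x-\nabla g(m_j)\rangle_+,\qquad\varphi=\sup_j\varphi_j .$$
Since $m_j\to0$, we have $\varphi\ge0$, and $\partial\varphi(X)$ is relatively compact.

Let $\xi=m_j$ or $\xi\in m_j+[v_j,w_j]$. For $i\ne j$ we have $D:=\|m_i-\xi\|\ge\frac12r_{\min(k(i),k(j))}^{17}$. At $x=\nabla g(\xi)$,
$$\begin{aligned}\varphi_j(x)-\varphi_i(x)&\ge D^g(m_i,\xi)-D^g(m_j,\xi)-Cr_{k(i)}^{18}D\\&\ge cD^2-Cr_{k(j)}^{50}-Cr_{k(i)}^{18}D\ \ge\ cr_{k(j)}^{34}.\end{aligned}$$
Thus $\varphi=\varphi_j$ near these points. By (2.10) and monotonicity, the edge is a move at $m_j$, of duration $\tau_j$, with $p=m_j$.

In stage $k$, the sum of the $\tau_j+\|v_j\|$ is $O(r_k)$. In each cycle the resting point travels at most $C(\ell+\ell^3/\theta)\le C\ell$. Its total travel in stage $k$, including the passage from the preceding stage, is therefore at most
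$$C\big(2^k/\kappa_k+2^{k+1}/\kappa_{k+1}+r_k+\|a_k-a_{k+1}\|\big).$$
These bounds are summable, and Lemma 2.3 applies. □

Lemmas 2.2 and 2.6–2.8 prove Theorem 2.1.

## 3. Corollaries of Theorem 2.1

The space $\ell_p$ satisfies (b) for $p\ne2$, and (b) passes from a subspace to the whole space. This gives our main application.

**Corollary 3.1.** *Let $1<p<\infty$, $p\ne2$, and let $X$ be reflexive and contain an isomorphic copy of $\ell_p$. For example, $X$ may be an infinite dimensional $L^p$ space or a Sobolev space $W^{k,p}$ on a nonempty open subset of $\mathbb R^d$. Then no totally convex Legendre function on $X$ is dynamically Mosco stable. For each such function, some problem* (1.2) *with Lipschitz convex $\varphi$ has two solutions.*

An *E-space* is a reflexive, strictly convex space with the Kadec–Klee property. On a smooth E-space, $\frac1p\|\cdot\|^p$ is a totally convex Legendre function [5, 16], and its proximal mappings are strongly Mosco stable by [8, Corollary 3.2]. For the iterates the answer is different.

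**Corollary 3.2.** *On a smooth E-space of dimension at least two, $\frac1p\|\cdot\|^p$ is dynamically Mosco stable if and only if $p=2$ and the norm is a Hilbert norm.*

*Proof.* In the Hilbert case with $p=2$ we have $E=0$, so (i) applies. In every other case (a) applies. □

**Corollary 3.3.** *For a locally strongly convex Legendre function $f$ with locally Lipschitz gradient, on a reflexive space of dimension at least two, the following are equivalent:*

1. *$f$ is dynamically Mosco stable;*
2. *every problem* (1.2) *with $\varphi\in\mathcal F_f$ Lipschitz has at most one solution;*
3. *condition* (O) *holds.*

*Proof.* Here $g$ is locally uniformly convex, so 3 implies 1. Theorem 2.1(ii) shows that each of 1 and 2 implies 3. Finally, 1 implies 2: the last paragraph of the proof of Lemma 2.3 gives an admissible approximation converging to one solution, and by 1 it converges to every solution. □

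A convenient sufficient condition for (O) is that, near each point of $\Omega$,
$$\|E(a,b)\|\le\omega(J(a,b)),\qquad\int_0^1\frac{dt}{\omega(t)}=\infty,\tag{3.1}$$
for a concave nondecreasing function $\omega$ which is positive on $(0,\infty)$. Indeed, $t/\omega(t)$ is nondecreasing, so the $k$-th term in (O) is at least
$$\frac{2^kr_k}{\omega(r_k)}\ge\int_{r_{k+1}}^{r_k}\frac{dt}{\omega(t)}.$$
In the setting of Corollary 3.3, a locally Lipschitz Hessian of $g$ is therefore sufficient. A Hölder continuous Hessian is not. For $g(\xi)=\frac12|\xi|^2+|\xi_1|^{2+\alpha}$ on $\mathbb R^2$, with $0<\alpha<1$, the pairs $a_k=0$, $b_k=(r_k^{1/3},0)$ violate (O).

Condition (b) cannot be replaced by the assumption that $X$ is not isomorphic to a Hilbert space.

**Corollary 3.4.** *There is a separable reflexive space, not isomorphic to a Hilbert space, which carries a dynamically Mosco stable, totally convex Legendre function.*

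*Proof.* Let $X^*=(\bigoplus_j\ell_{s_j}^{n_j})_{\ell_2}$, where $3/2\le s_j<2$, the $s_j$ increase to $2$, and $n_j^{1/s_j-1/2}\ge j$. The last condition prevents isomorphism with a Hilbert space.

Let $g_j$ be the convolution of $\frac12\|\cdot\|_{s_j}^2$ with a smooth even probability density supported in the ball of radius $2^{-j}$, minus its value at zero. Put $g(\xi)=\sum_jg_j(\xi_j)$. Up to a constant, $g$ is an average of translates of $\frac12\|\cdot\|^2$ by vectors of norm at most one.

The space $X^*$ is uniformly smooth, so $g$ is Fréchet differentiable. The sharp convexity inequality for $\ell_s$ in [4] gives $J(a,b)\ge\|a-b\|^2/8$. Hence $g$ is locally uniformly convex, and $f=g^*$ is Legendre and totally convex [2, 5].

Let $N_s=\frac12\|\cdot\|_s^2$. There are numbers $\varepsilon(s)\to0$ as $s\to2$, independent of the dimension, such that
$$\big\|\nabla N_s(a)+\nabla N_s(b)-2\nabla N_s\big(\tfrac{a+b}2\big)\big\|\le\varepsilon(s)(\|a\|+\|b\|).$$
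Otherwise, take an ultraproduct of counterexamples with $s\to2$. It is a Hilbert space by Clarkson's inequalities. The induced duality map is then linear, which is a contradiction.

Choose the summands inductively. The first $i$ of them are smooth and finite dimensional. On the ball of radius $i$, their contribution to $\|E\|$ is therefore at most $L_iJ$, for some $L_i\ge i$. Choose $s_{i+1}$ so that $\varepsilon(s)\le e^{-L_i}/(2i+2)$ for $s_{i+1}\le s<2$. On that ball we obtain
$$\|E\|\le L_iJ+e^{-L_i}.$$
On any fixed ball we can thus use $\omega(t)=\inf_{i\ge i_0}(L_it+e^{-L_i})$. For every $\delta>0$,
$$\int_0^\delta\frac{dt}{\omega(t)}\ge\limsup_{i\to\infty}\frac{\log(1+\delta L_ie^{L_i})}{L_i}=1 .$$
The integral therefore diverges at zero. So (3.1) holds and Theorem 2.1(i) applies. □

The forcing terms in Theorem 2.1(ii) are only asserted to be integrable. For the usual kernel on $L^p$, no forcing is needed.

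**Proposition 3.5.** *Let $X=L^p$ have dimension at least three, with $1<p<\infty$ and $p\ne2$. Let $f=\frac1p\|\cdot\|^p$. There is a Lipschitz convex function $\varphi$, bounded below, for which* (1.2) *with $h=0$ has two solutions with the same initial value.*

*Proof.* By using three disjointly supported functions, it suffices to treat $\ell_p^3$. Let $q$ be the conjugate exponent. Write dual points as $(s,y)\in\mathbb R\times\mathbb R^2$ and primal points as $(\sigma,x)$. Put $\gamma(y)=\|y\|_q^q/q$. Define
$$m(\theta)=e^{\theta/16}\Big((1+\tfrac12\sin2\theta)^{\frac1{q-2}},\,(1-\tfrac12\sin2\theta)^{\frac1{q-2}}\Big),$$
$$v(\theta)=e^{\theta/16-\sin(4\theta)/32}(\cos\theta,\sin\theta).$$
Direct differentiation shows that $D^2\gamma(m)[v,dv/d\theta]$ is $e^{q\theta/16}$ times a positive periodic factor times
$$\big(\tfrac14\sin^22\theta-\tfrac1{16}\big)\big(1+\tfrac14\sin4\theta\big)-\tfrac12\sin^22\theta\le-\tfrac3{64}.$$
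Put $A(t)=e^{-1/(16t)}$, $y^\pm(t)=(m\pm\varepsilon v)(-1/t)$ and $x^\pm=\nabla\gamma(y^\pm)$. For a small fixed $\varepsilon>0$,
$$(y^+-y^-)'\cdot(x^+-x^-)\le-ct^{-2}A(t)^q .\tag{3.2}$$

Let $\bar x=(x^++x^-)/2$, $s(t)=1+t-t^2/2$ and $\sigma(t)=s(t)^{q-1}$. Define
$$\Lambda_t(\sigma)=\int_0^t(r-1)\sigma'(r)\,dr+(t-1)(\sigma-\sigma(t)).$$
For small $t_0$, put
$$\varphi(\sigma,x)=\max_{0\le t\le t_0,\ \pm}\Big\{\Lambda_t(\sigma)-(y^\pm)'(t)\cdot(x-\bar x(t))\Big\},$$
where the last term is zero at $t=0$. For small $\delta>0$, the two tubes
$$\{(s(\tau),y):0<\tau\le t_0/2,\ |y-y^\pm(\tau)|\le\delta A(\tau)\}$$
are disjoint. Consider $\varphi$ at the image under $\nabla g$ of a point in one of them.

We have $\Lambda_\tau(\sigma(\tau))-\Lambda_t(\sigma(\tau))\ge c(t-\tau)^2$. The remaining terms are $O(\max(t,\tau)^{10})$, because $A$ is flat at zero. Hence every maximizing $t$ satisfies $|t-\tau|\le\tau^4$, if $t_0$ is small. By (3.2), for small $\delta$ and $t_0$, the maximizing sign is the sign of the tube.

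Since $(y^\pm)''=O(t^{-4}A(t))$, every element of $-\partial\varphi$ there has the form
$$\big(1-\tau+O(\tau^4),\ (y^\pm)'(\tau)+O(A(\tau))\big).$$
Along a solution in the tube, $\tau$ therefore increases at rate $1+O(\tau^4)$, and
$$\frac{dy}{d\tau}=(y^\pm)'(\tau)+O(A(\tau)).$$
Also $\int_0^\tau A=O(\tau^2A(\tau))$. Thus, for small $t_0$, a solution starting at $(s(\tau_0),y^\pm(\tau_0))$ stays in its tube until $\tau=t_0/2$.

Such solutions exist because the right side is bounded and upper semicontinuous, with compact convex values. Letting $\tau_0\to0$ and using the Arzelà–Ascoli theorem gives two solutions starting at $(1,0)$, one in each tube. Replacing $\varphi$ by $\max(\varphi,-1)$ makes it bounded below and leaves these solutions unchanged. □

## References

[1] F. Alvarez, J. Bolte and O. Brahic, *Hessian Riemannian gradient flows in convex programming*, SIAM J. Control Optim. 43 (2004), 477–501.

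[2] E. Asplund and R. T. Rockafellar, *Gradients of convex functions*, Trans. Amer. Math. Soc. 139 (1969), 443–467.

[3] H. Attouch, Variational Convergence for Functions and Operators, Pitman, Boston, 1984.

[4] K. Ball, E. A. Carlen and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. 115 (1994), 463–482.

[5] H. H. Bauschke, J. M. Borwein and P. L. Combettes, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces*, Commun. Contemp. Math. 3 (2001), 615–647.

[6] R. Berthier and L. Pillaud-Vivien, *Incremental learning in mirror flows*, arXiv:2606.23198, 2026.

[7] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.

[8] D. Butnariu and E. Resmerita, *Mosco stability of proximal mappings in reflexive Banach spaces*, J. Nonlinear Convex Anal. 8 (2007), 1–10.

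[9] D. Butnariu, E. Resmerita and S. Sabach, *A Mosco stability theorem for the generalized proximal mapping*, Contemp. Math. 513 (2010), 99–110.

[10] E. DiBenedetto and R. E. Showalter, *Implicit degenerate evolution equations and applications*, SIAM J. Math. Anal. 12 (1981), 731–751.

[11] I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc. 3 (1952), 170–174.

[12] O. Grange and F. Mignot, *Sur la résolution d'une équation et d'une inéquation paraboliques non linéaires*, J. Funct. Anal. 11 (1972), 77–92.

[13] A. Mielke and F. Theil, *On rate-independent hysteresis models*, NoDEA Nonlinear Differential Equations Appl. 11 (2004), 151–189.

[14] V. D. Milman and G. Schechtman, Asymptotic Theory of Finite Dimensional Normed Spaces, Lecture Notes in Math. 1200, Springer, Berlin, 1986.

[15] E. Odell, H. P. Rosenthal and Th. Schlumprecht, *On weakly null FDD's in Banach spaces*, Israel J. Math. 84 (1993), 333–351.

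[16] E. Resmerita, *On total convexity, Bregman projections and stability in Banach spaces*, J. Convex Anal. 11 (2004), 1–16.

[17] S. Shimoyama, *Mirror flows and $p$-Laplacian eigenvalue problems on metric measure spaces*, arXiv:2606.16376, 2026.

[18] S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren, *Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity*, arXiv:2606.11431, 2026.
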